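# The Noise Threshold for Locating Diffusion Sources from a Single Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Han, Lai and Wang found that one messenger node can locate any number of diffusion sources in a connected undirected network with random link weights, provided the noise is weak. We determine how weak it must be. We assume independent uniform weights, a known starting time, and a diffusion coefficient between $N^{-2}$ and 99% of its largest admissible value, where $N$ is the network size. For every connected topology and every messenger, we find the logarithm of the noise tolerance to within a constant factor, with high probability over the weights. The tolerance refers to the worst case over any number of sources. It is governed by the degree sequence and by the distances from the messenger to the hubs. No topology tolerates noise above $\exp(-cN/\log N)$, however long the messenger is observed, and an explicit heterogeneous network attains this order. Every $k$-regular network has tolerance $k^{-N/2}e^{O(N)}$. Dense homogeneous networks, which are favorable when messengers are counted, are thus among the worst when noise is taken into account.

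## 1 Introduction

Tracing a pollutant or an infection to its origin is an inverse problem in which usually only a few nodes can be monitored. Hu, Han, Lai and Wang [1] treated it through observability theory and measured its difficulty by the number of monitored nodes, called messengers. They concluded that dense and homogeneous networks are the easiest. They also found that, if the network is connected and undirected and its weights are random, one messenger locates any number of sources under weak noise. They did not quantify the noise level for this statement.

The noiseless statement is well understood. For generic weights the Laplacian has simple eigenvalues and no eigenvector vanishes at a node, as shown by Poignard, Pereira and Pade [2] and recently strengthened by Pineda Montoya et al. [3]. These results are qualitative. In the opposite direction, clustered eigenvalues force the Gramian to have a very small eigenvalue [4,5], and related bounds hold for Krylov and Cauchy matrices [6]. Such bounds take spectral information as input and give no guarantee of recovery. The closest prediction is that of Yan et al. [7], who used an equal-spacing approximation and simulations of a continuous-time model. They argued that the uncertainty of observing a network from one node grows like $e^N$, almost independently of its structure.

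In this paper we prove matching upper and lower bounds for every connected topology. In the model of [1], they establish an exponential law for sparse networks of small diameter. They also show that this law fails in both directions in general: the exponent ranges from order $N/\log N$ to order $N\log N$.

The main difficulty is to bound from below the product of an eigenvector entry and $N-1$ eigenvalue gaps on an arbitrary graph. The exponent can be $o(N)$, so we cannot afford to lose even a constant factor per node. We use fractional moments and spectral averaging from the theory of Anderson localization [8,9], together with an inequality that charges each link according to its influence. The filters that convert spectral estimates into statements about noise are a discrete form of the classical moment method [10].

## 2 Results

### 2.1 Noise tolerance of a single messenger

Let $G$ be a connected simple undirected graph on a set $V$ of $N$ nodes. As in [1], the link weights $w_f$ are independent and uniform on $(0,2)$. Node $u$ has degree $k_u$ and strength (total incident weight) $d_u$. Write $\delta_u$ for a coordinate vector and $\mathbf b_f=\delta_u-\delta_{u'}$ for a link $f=\{u,u'\}$. We use the positive semidefinite Laplacian $L=\sum_f w_f\mathbf b_f\mathbf b_f^T$.

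The diffusion and the readings of a messenger $v$ are

$$\mathbf x(t+1)=(I-\beta L)\mathbf x(t),\qquad \hat y(t)=x_v(t)(1+\sigma\xi_t),\qquad t=0,1,\dots, \tag{1}$$

where the $\xi_t$ are independent standard Gaussians. This is the noise model of [1]. States remain in $[0,1]$ when $\beta\le 1/\max_u d_u$, and we assume

$$N^{-2}\le\beta\le 0.99/\max_u d_u. \tag{2}$$

An initial state is *admissible* if its entries lie in $\{0\}\cup[0.1,1]$. Its nonzero entries are the sources, and their number is unrestricted.

The *noise tolerance* $\sigma_*(v)$ is the supremum of the $\sigma$ for which some estimator returns the exact source set with probability at least $2/3$, for every admissible initial state. The estimator knows $L$, $\beta$, $\sigma$ and the starting time, and may use the whole infinite record.

### 2.2 A formula for arbitrary topology

Three quantities determine the tolerance:

$$n=\max_{r}\#\{u:r\le k_u<2r\},\qquad H=\max_{\mu}\sum_{u}\log\frac{\mu+k_u}{|\mu-k_u|+\sqrt{k_u}},$$

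$$D_v=\max_u\ \operatorname{dist}(v,u)\log(1+d_u).$$

Here $r$ and $\mu$ range over the positive integers, and distance is counted in links. The number $n$ is the size of the largest degree class, so $N/\log_2(2N)\le n\le N$. The maximum defining $H$ is positive. It is attained at some $\mu\le N$, because each term is positive and decreasing for $\mu\ge k_u$.

Intuitively, node $u$ contributes a relaxation rate within about $\sqrt{k_u}$ of $k_u$, and $H$ measures how crowded these rates are. The term $D_v$ measures how much the fast mode of a hub is attenuated on its way to the messenger.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $N$ exceeds an absolute constant.

**Theorem.** *For every connected $G$, with probability at least $1-e^{-\sqrt N}$ over the weights, every messenger $v$ and every $\beta$ in the range (2) satisfy*

$$\max\{cn,\ H-Cn,\ D_v-Cn\}\ \le\ \log\frac1{\sigma_*(v)}\ \le\ H+D_v+Cn. \tag{3}$$

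*In particular, $\log(1/\sigma_*(v))=\Theta(n+H+D_v)$. More precisely:*

1. *If $\log(1/\sigma)$ is at least the right side of (3), the first $O((n+H+D_v)/\beta)$ readings locate all sources with probability at least $1-1/N$.*
2. *If $\log(1/\sigma)$ is at most the left side, there are two admissible states with different source sets whose infinite records are within total variation distance $1/N$.*

### 2.3 Analytical results for model networks

The following statements hold with probability tending to one. Each fraction in $H$ is at most $2\sqrt{k_u}$, so Jensen's inequality gives

$$H\le N\log\big(2\sqrt{\langle k\rangle}\big), \tag{4}$$

where $\langle k\rangle$ is the mean degree. Also $D_v\le N\log(2N)$. Hence every topology obeys

$$cN/\log N\le\log(1/\sigma_*(v))\le CN\log N. \tag{5}$$

**Sparse networks.** Suppose that $\langle k\rangle$ is bounded and the diameter is at most $N/\log N$. At least half the nodes have degree at most $2\langle k\rangle$, so $n=\Theta(N)$, while $H$ and $D_v$ are $O(N)$. Thus $\sigma_*(v)=e^{-\Theta(N)}$ for every messenger.

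**Homogeneous networks.** A $k$-regular network attains equality in (4). Its diameter is at most $3N/(k+1)$, so $D_v=O(N)$ and

$$\log(1/\sigma_*(v))=\tfrac12N\log k+O(N).$$

By (4), regular networks have the smallest tolerance, up to a factor $e^{O(N)}$, among networks of the same mean degree and diameter at most $N/\log N$. The complete graph has tolerance $N^{-N/2}e^{O(N)}$.

**A network of the best possible order.** For each $k=1,\dots,K$, take $\lfloor K^2/k^2\rfloor$ disjoint cliques of size $k$, and join all their nodes to one hub. Between $K^2/(2k)$ and $K^2/k$ clique nodes have degree $k$. Hence $N=\Theta(K^2\log K)$, $n\le K^2+1$ and $D_v=O(\log N)$. Moreover,

$$H\le\log(2N)+K^2\sup_\mu\sum_{k\ge1}\frac1k\log\frac{\mu+k}{|\mu-k|+1}=O(K^2).$$

Indeed, the summand is $O(1/\mu)$ for $k<\mu/2$ and $O(\mu/k^2)$ for $k>2\mu$, and the remaining terms total at most $\frac4\mu\sum_{r=1}^{\mu+1}\log(3\mu/r)=O(1)$. Every node of this network therefore has

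$$\sigma_*(v)=e^{-\Theta(N/\log N)},$$

which attains the left side of (5).

**A network in which placement matters.** Attach $\lfloor N/\log N\rfloor$ leaves to one end of a path formed by the remaining nodes. Here $H=O(N)$. A messenger at the hub has $\sigma_*=e^{-\Theta(N)}$. At the far end, $D_v=(1+o(1))N\log N$, so $\sigma_*=N^{-(1+o(1))N}$.

## 3 Source localization at the noise threshold

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le4N$ be the eigenvalues of $L$, with orthonormal eigenvectors $\varphi_j$. Put $\alpha_j=1-\beta\lambda_j$, which lies in $[-0.98,1]$ by (2). The theorem follows from two spectral estimates, proved in Methods. Each holds with probability at least $1-e^{-N^{0.55}}$.

**Proposition 1.** *For all $v$ and all $j\ge2$,*

$$|\varphi_j(v)|\prod_{l\ne j}\frac{|\lambda_j-\lambda_l|}{\lambda_j+\lambda_l+1}\ge e^{-\Lambda},\qquad \Lambda=H+D_v+Cn.$$

**Proposition 2.** *For all $v$ and all $\beta$ in the range (2), some $j$ with $\lambda_j\ge1/4$ satisfies*

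$$\gamma_j:=|\varphi_j(v)|\prod_{l\ne j}\frac{|\alpha_j-\alpha_l|}{1-\alpha_j\alpha_l}\le\exp\big(-\max\{cn,H-Cn,D_v-Cn\}\big).$$

Since $\log N=o(n)$, fixed powers of $N$ can always be absorbed in these exponentials.

**Locating the sources.** For $j\ge2$ define

$$\Psi_j(z)=\prod_{l\ne j}\frac{\zeta-\lambda_l}{\zeta+\lambda_l+1}=\sum_{t\ge0}\psi_{j,t}z^t,\qquad\zeta=\frac{1-z}\beta.$$

On the disk $|z|\le1+\beta/2$ we have $\operatorname{Re}\zeta\ge-1/2$, so $|\Psi_j|\le1$. Hence $\sum_t\psi_{j,t}^2\le1$ and $|\psi_{j,t}|\le(1+\beta/2)^{-t}$. This filter removes every mode but one:

$$\sum_t\psi_{j,t}\,x_v(t)=\Psi_j(\alpha_j)\varphi_j(v)\cdot\varphi_j^T\mathbf x(0).$$

By Proposition 1, $|\Psi_j(\alpha_j)\varphi_j(v)|\ge e^{-\Lambda}$.

Apply the filter to the first $\lceil10\Lambda/\beta\rceil$ noisy readings. Proposition 2 implies $\beta\le8$, so truncation causes an error of at most $3N^2e^{-2\Lambda}$. The noise contributes standard deviation at most $\sigma$. If $\sigma\le N^{-2}e^{-\Lambda}$, we obtain each $\varphi_j^T\mathbf x(0)$, $j\ge2$, with root mean square error at most $2N^{-2}$.

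These coefficients determine $\mathbf x(0)$ up to an additive constant, which is read from $\hat y(0)$. The largest coordinate error has root mean square $O(N^{-3/2})$. Thresholding at $0.05$ proves part 1 of the theorem.

**Two source sets that cannot be distinguished.** Take $j$ from Proposition 2. By Proposition 1, the $\alpha_l$ are distinct and all $\varphi_l(v)$ are nonzero. Partial fractions therefore define real numbers $\tau_l$ through

$$\frac{\gamma_j}{1-\alpha_jz}\prod_{l\ne1,j}\frac{z-\alpha_l}{1-\alpha_lz}=\sum_{l\ge2}\frac{\tau_l\varphi_l(v)}{1-\alpha_lz}.$$

The factor $l=1$ in $\gamma_j$ equals one, so $|\tau_j|=1$. The right side is the generating function of the noiseless output from $\sum_l\tau_l\varphi_l$, a vector of norm at least one. The product on the left has modulus one on the unit circle. By Parseval's identity, this output has squared norm

$$\gamma_j^2/(1-\alpha_j^2)\le200N^2\gamma_j^2.$$

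Rescale the vector to $\mathbf g$ with $g_u=\|\mathbf g\|_\infty=0.4$ at some node $u$. Its output has squared norm at most $32N^3\gamma_j^2$. In particular $|g_v|<0.4$, so $u\ne v$. The states

$$\mathbf x=\tfrac12(\mathbf 1-\delta_u),\qquad\mathbf x'=\mathbf x+\mathbf g$$

are admissible, and $u$ is a source only in the second.

Let $y$ and $y'$ be their noiseless outputs. An off-diagonal entry of a symmetric matrix with spectrum in $[-0.98,1]$ is at most $0.99$, so $y(t)\ge0.005$ for all $t$. Thus $\varepsilon_t=y'(t)/y(t)-1$ satisfies $\sum_t\varepsilon_t^2\le CN^3\gamma_j^2$. The relative entropy between the two Gaussian records is

$$\sum_t\Big(\frac{\varepsilon_t^2}{2\sigma^2}+\varepsilon_t+\frac{\varepsilon_t^2}2-\log(1+\varepsilon_t)\Big)\le C(1+\sigma^{-2})N^3\gamma_j^2.$$

For $\sigma\ge N^3\gamma_j$ this is $O(N^{-3})$. Pinsker's inequality proves part 2. The two parts together give (3). ∎

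## 4 Discussion

Counting messengers gives the same answer, one, for all connected undirected networks with random weights. Their noise tolerances differ greatly. Adding links can be harmful because a node's strength averages over its links. The relative spread of the strength is of order $k^{-1/2}$, so nodes of similar large degree have almost the same relaxation rate. Degrees spread over many scales keep the rates apart.

The arguments of Section 3 also give the bounds (3) for the smallest singular value of the observability matrix, in place of $\sigma_*$, at every horizon of at least $\lceil10\Lambda/\beta\rceil$ steps. By duality, they determine the logarithm of the worst-case energy for control from one node to within a constant factor.

The theorem concerns an unrestricted number of sources, and our indistinguishable states have $N-1$ and $N$ of them. It therefore does not conflict with the robustness seen in the simulations of [1], which use a few sources. The impossibility statement remains valid when the starting time is unknown, whereas the reconstruction uses that time. We do not treat several messengers or directed networks.

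## 5 Methods

### 5.1 Consequences of the degree sequence

Put $q(s,s')=\min(s,s')/\max(s,s')$. Summing over dyadic degree classes gives

$$\sum_uk_u^{-1/16}\le Cn,\qquad\sum_uq(k_u,s)\le Cn\quad(s>0). \tag{6}$$

Let $\kappa_f$ be the smaller of the degrees in $G$ of the two ends of $f$. Call a set $S$ of links *light* if $\sum_{f\in S}\kappa_f^{-1/16}\le Cn$. The links at any one node form a light set, since their sum is at most $N^{15/16}+\sum_uk_u^{-1/16}$.

**Lemma 1.** (a) *Let $V_r$ be the set of nodes at distance $r$ from $v$, and put $\nu_r=|V_{r-1}|+|V_r|+|V_{r+1}|$. Summing over nonempty layers, $\sum_r\sqrt{\nu_r}\le Cn$. In particular, all distances are at most $Cn$, and $\prod_r(3\nu_r)\le e^{Cn}$.*

(b) *If $G'$ is obtained from $G$ by deleting some links at one node $a'$, then $G'$ has a light maximal spanning forest.*

*Proof.* (a) Let $s=\sum_r|V_r|^{1/2}$, so that $\sum_r\sqrt{\nu_r}\le3s$. Nodes of $V_r$ have degree at most $\nu_r$. Cauchy–Schwarz and (6) give

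$$s^2\le3s\sum_r|V_r|\nu_r^{-1/2}\le3s\sum_uk_u^{-1/2}\le Cns.$$

(b) Build the forest greedily in decreasing order of $\kappa_f$. The number of its links with $\kappa_f\le r$ is at most the number of components of $G'_r$, the graph on $V$ formed by the links of $G'$ with $\kappa_f>r$.

Call $u$ exceptional if $u=a'$, or $k_u\le4r$, or $u$ has more than $r$ neighbors of degree at most $r$. Since $\sum_{k_u\le r}k_u\le Cnr$, at most $Cn\log(2r)$ nodes are exceptional. Any other node keeps at least $k_u/2$ neighbors in $G'_r$. A component without exceptional nodes thus contributes at least one to $\sum_u2/k_u\le Cn$.

So $G'_r$ has at most $Cn\log(2r)$ components. Summing over dyadic $r$ shows that the forest is light. ∎

### 5.2 Smoothed determinants

For a complex square matrix $A$ and a positive diagonal matrix $T$, put $X=T^{-1/2}AT^{-1/2}$ and

$$\Phi(A,T)=\log\det T+\tfrac12\log\det(I+X^*X).$$

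For real symmetric $A$ this equals $\log|\det(A+\mathrm iT)|$. We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms.

**Lemma 2.** (a) $|\Phi(A,T)-\Phi(A',T)|\le\|T^{-1/2}(A-A')T^{-1/2}\|_1$.

(b) *If $T\succeq I$, every minor of $A$ has modulus at most $e^{\Phi(A,T)}$.*

(c) *$\Phi(A,T)$ is convex in the variables $\log T_{uu}$.*

(d) *For real symmetric $A$ and real symmetric $0\prec B_1\preceq B_2$,*

$$1\le\frac{|\det(A+\mathrm iB_2)|}{|\det(A+\mathrm iB_1)|}\le\frac{\det B_2}{\det B_1}.$$

*Proof.* Mirsky's inequality [11] bounds the $\ell_1$ distance between the ordered singular values of two matrices by the trace norm of their difference. Since $\frac12\log(1+s^2)$ is 1-Lipschitz, (a) follows.

By Cauchy–Binet, $\det(I+X^*X)$ is the sum of the squared moduli of all minors of $X$. This gives (b). It also gives (c), because the logarithm of a sum of exponentials of linear functions is convex.

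For (d), interpolate linearly from $B_1$ to $B_2$. The derivative of $\log|\det(A+\mathrm iB)|$ is $\operatorname{tr}[(B+AB^{-1}A)^{-1}\dot B]$, which lies between $0$ and $\operatorname{tr}[B^{-1}\dot B]$. ∎

### 5.3 Determinants in terms of degrees

For a nonzero integer $\mu$, put

$$m_u=|\mu-k_u|+\sqrt{k_u},\qquad m(U)=\prod_{u\in U}m_u,\qquad Z=\{u:\mu/2\le k_u\le2\mu\}.$$

Then $|Z|\le3n$, and $Z$ is empty when $\mu<0$. Let $T_\theta$ be diagonal, with entries $\mu^{1/2-\theta}$ on $Z$ and $(|\mu|+k_u)^{5/6-\theta}$ elsewhere. For $\theta\le1/6$ these entries are at least $\max(1,ck_u^{1/3})$. By (6), $\operatorname{tr}T_1\le Cn$. A subscript $U$ denotes restriction to a node set, and $T_\theta$ is restricted as needed.

**Lemma 3.** *Fix $\mu$ and $U\subseteq V$. With probability at least $1-e^{-N^{0.6}}$,*

$$\big|\Phi((L-\mu)_U,T_\theta)-\log m(U)\big|\le Cn\qquad\text{for }\theta=0\text{ and }\theta=1/6. \tag{7}$$

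*Proof.* Changing one weight $w_f$ changes $\Phi$ by at most $C\kappa_f^{-1/3}$. The squares of these bounds sum to at most $CN^{4/3}$. By McDiarmid's bounded differences inequality, $|\Phi-\mathbb E\Phi|\le n$ except with probability $2\exp(-cn^2/N^{4/3})$. By Lemma 2(d), $\Phi$ is nonincreasing in $\theta$. It therefore suffices to bound $\mathbb E\Phi$ from above at $\theta=0$ and from below at $\theta=1/6$. In this proof, $Z$ stands for $Z\cap U$.

*Reduction to $Z$.* We make three changes to the matrix and bound their cost by Lemma 2(a).

- Delete the off-diagonal entries between nodes outside $Z$, assigning each symmetric pair to an end $u$ of smaller degree. The normalized row assigned to $u$ has length at most $2k_u^{-1/6}$.
- Delete the entries between $Z$ and its complement. The normalized row deleted at each $u\in Z$ has length at most $2\sqrt{2\mu}\,\mu^{-1/6}\mu^{-1/3}\le3$.
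- Replace $d_u$ by $k_u$ outside $Z$. The expected cost at $u$ is at most $k_u^{-1/6}$.

The total expected cost is $O(n)$. Outside $Z$ we have $|k_u-\mu|\ge(|\mu|+k_u)/3$, so node $u$ now contributes $\log m_u+O(k_u^{-1/3})$ to $\Phi$. It remains to treat $A=(L-\mu)_Z$.

*The case $\theta=0$.* Suppose a random symmetric matrix $A'$ on $Z$ satisfies $\mathbb E\|A'-\operatorname{diag}(k_u-\mu)\|_F^2\le C\mu n$. Since $\|\cdot\|_1\le|Z|^{1/2}\|\cdot\|_F$, Lemma 2(a) gives

$$\mathbb E\,\Phi(A',\sqrt\mu\,I)=\log m(Z)+O(n). \tag{8}$$

This applies to $A'=A$.

*The case $\theta=1/6$.* Put $\eta=\mu^{1/3}$. The third derivative of $\Phi(A,\eta I)$ in $w_f$ is $2\operatorname{Re}\big[(\mathbf b_f^T(A+\mathrm i\eta)^{-1}\mathbf b_f)^3\big]$, with $\mathbf b_f$ restricted to $Z$. Its modulus is at most $16/\mu$. At most $6\mu n$ links touch $Z$. Following Lindeberg's method [12], replace their weights one at a time by Gaussians of mean $1$ and variance $1/3$. By Taylor's theorem, $\mathbb E\Phi$ changes by $O(n)$.

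The Gaussian weights can be represented as

$$w_f=w'_f+\varepsilon\sum_{u\in f\cap Z}\chi_u,\qquad\varepsilon=(12\mu)^{-1/2},$$

where the $\chi_u$ are independent standard Gaussians, independent of the Gaussian vector $w'$. This is possible because the covariance matrix of the second term has norm at most $4\mu\varepsilon^2=1/3$. Accordingly,

$$A=A'+\operatorname{diag}(\varepsilon k_u\chi_u)+A'',$$

where $A'$ is built from $w'$. The vector $w'$ has mean $\mathbf 1$ and covariance at most $I/3$, so (8) applies to $A'$. The diagonal entries of $A''$ are $\varepsilon\sum_{u'\sim u,\,u'\in Z}\chi_{u'}$, and its entries on links are $-\varepsilon(\chi_u+\chi_{u'})$. Thus $\mathbb E\|A''\|_F^2\le|Z|$, and dropping $A''$ costs $O(n)$.

The determinant of $A'+\operatorname{diag}(\varepsilon k_u\chi_u)+\mathrm i\eta$ is affine in each $\chi_u$. For complex $z_0,z_1$ and a standard Gaussian $\chi$,

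$$\mathbb E\log|z_0+z_1\chi|\ge\log(|z_0|+|z_1|)-C.$$

We may therefore replace each $\chi_u$ in turn by $\mathrm i(\sqrt\mu-\eta)/(\varepsilon k_u)$, a number of modulus less than $7$, at a cost $O(1)$ per node in the lower bound. The determinant becomes $\det(A'+\mathrm i\sqrt\mu)$, and (8) completes the proof. ∎

Fix one shortest path for each ordered pair of nodes, including the one-node paths. Let $\mathcal G$ be the event that (7) holds for all $1\le|\mu|\le8N$, both for $U=V$ and for the complement of each fixed path. It fails with probability at most $CN^3e^{-N^{0.6}}$.

On $\mathcal G$, let $A$ be obtained from one of these matrices $(L-\mu)_U$ by changing $\mu$ by at most one, and changing the weights on a light set by complex amounts of modulus at most $3\kappa_f^{1/4}$. In Lemma 2(a) this costs at most $C\sum_uk_u^{-1/3}+C\sum_f\kappa_f^{-1/12}\le Cn$, so (7) persists. Lemma 2(b) gives

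$$|\text{every minor of }A|\le e^{Cn}m(U). \tag{9}$$

By Lemma 2(c), $\Phi(A,T_1)\ge6\Phi(A,T_{1/6})-5\Phi(A,T_0)$. Hence, when $A$ is real,

$$|\det(A+\mathrm iT_1)|\ge e^{-Cn}m(U). \tag{10}$$

Apply these bounds to $A=L+s$, with $\mu=-\lceil s\rceil$. Since $|\det(L+s+\mathrm iT_1)|\le\det(L+s)\,e^{\operatorname{tr}T_1/s}$, we obtain

$$\log\det(L+s)=\sum_u\log(k_u+s)+O(n)\qquad(1/4\le s\le8N). \tag{11}$$

Finally, $\log\frac{(\lambda+2s)(\lambda+s/2)}{(\lambda+s)^2}$ is within constant factors of $q(\lambda,s)$ for $\lambda\ge0$. Using (11) at $2s$, $s/2$ and $s$, and then (6), gives

$$\sum_lq(\lambda_l,s)\le Cn\qquad(1/2\le s\le4N). \tag{12}$$

### 5.4 Small values of multi-affine polynomials

Let $Q$ be a complex polynomial that is affine in each weight. Write $\partial_F$ for the mixed derivative in the weights of a link set $F$, and $\mathbb E_F$ for integration over them. We have $\mathbb E|w_f-z|^{-1/2}\le2$ for every complex $z$. Integrating one variable at a time gives

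$$\mathbb E_F|Q|^{-1/2}\le2^{|F|}\,|\partial_FQ|^{-1/2}. \tag{13}$$

This costs a constant factor per variable. The next lemma charges much less for variables on which $Q$ depends weakly.

**Lemma 4.** *Let $Q\not\equiv0$ have variables indexed by $S$, and let $w^\circ\in\mathbb C^S$. Suppose that for all $w\in[0,2]^S$ we have $|w^\circ_f-w_f|\le r_f$, and that $|Q(w+z)|\le M$ whenever $z\in\mathbb C^S$ has all $|z_f|\le R_f$. Then*

$$|Q(w^\circ)|\ \mathbb E|Q|^{-1/2}\le M^{1/2}\prod_{f\in S}\big(1+2r_fR_f^{-1/2}\big).$$

*Proof.* Cauchy's estimate gives $|\partial_FQ(w)|\le M\prod_{f\in F}R_f^{-1}$. Expanding $Q(w^\circ)$ about $w$ and using the square root of this estimate, we get

$$|Q(w^\circ)|\le M^{1/2}\sum_{F\subseteq S}|\partial_FQ(w)|^{1/2}\prod_{f\in F}r_fR_f^{-1/2}.$$

Divide by $|Q(w)|^{1/2}$ and take expectations. Since $\partial_FQ$ does not involve the weights in $F$, (13) gives $\mathbb E|\partial_FQ/Q|^{1/2}\le2^{|F|}$. ∎

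### 5.5 Proof of Proposition 1

Fix $v$ and a link $e=\{a,a'\}$ with $\ell=\operatorname{dist}(v,a)\le\operatorname{dist}(v,a')$. Let $P$ be the fixed shortest path from $v$ to $a$, and put $U=V\setminus P$. Then $a'\in U$. With $\mathbf b_e=\delta_a-\delta_{a'}$, define

$$p(\lambda)=\mathbf b_e^T\operatorname{adj}(L-\lambda)\,\delta_v=-\det\begin{pmatrix}L-\lambda&\delta_v\\ \mathbf b_e^T&0\end{pmatrix}.$$

Each weight enters through a matrix of rank one, so $p$ is affine in each weight. Row operations with the last row show that $p$ does not depend on $w_e$. At an eigenvalue,

$$|p(\lambda_j)|=|\mathbf b_e^T\varphi_j|\,|\varphi_j(v)|\prod_{l\ne j}|\lambda_j-\lambda_l|. \tag{14}$$

In Steps 1–3 we fix $\lambda\in[e^{-n},4N]$ and put $\mu=\lceil\lambda\rceil$.

**Step 1: contracting the path.** Let $Q$ be the mixed derivative of $p$ in the $\ell$ weights of $P$. Replace the basis vectors on $P$ by $\mathbf 1_P$ and the indicators of the $\ell$ proper terminal segments of $P$. This congruence has determinant $\pm1$, and it puts each path weight into a single diagonal entry. Differentiating deletes the corresponding rows and columns, which leaves

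$$Q=\det A+\delta_{a'}^T\operatorname{adj}(A)\,\boldsymbol\omega,\qquad A=(L-\lambda)_U,\quad\boldsymbol\omega=(L\mathbf 1_P)_U. \tag{15}$$

**Step 2: choosing the variables.** Let $V^+$ be the component of $G-a'$ containing $P$, and put $V^-=V\setminus V^+$. Both sets induce connected graphs. Let $S_0$ be the set of links between them. It contains $e$, and all its links touch $a'$.

By Lemma 1(b), there is a light set $F$, disjoint from the links of $P$, such that $F\cup P$ consists of spanning trees of $V^+$ and $V^-$. The set $S=S_0\cup F$ is light.

Let $\mathcal G'\supseteq\mathcal G$ be the event that the weights outside $S\cup P$ can be completed to a point of $\mathcal G$. Condition on such weights. By (9) and (15), the bound required in Lemma 4 holds with

$$R_f=\kappa_f^{1/4},\qquad M=e^{Cn}m(U).$$

**Step 3: a point where $Q$ is large.** Put $w^\circ_f=0$ on $S_0$ and $w^\circ_f=\mathrm i\kappa_f^{1/16}$ on $F$. At this point $A$ is block diagonal and $\boldsymbol\omega$ vanishes on $V^-$. The second term of (15) disappears, so

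$$Q(w^\circ)=\det(A_0+\mathrm iB),\qquad B=\sum_{f\in F}\kappa_f^{1/16}(\mathbf b_f\mathbf b_f^T)_U,$$

where $A_0$ is $A$ with the weights on $S$ set to zero.

The vector $\mathbf 1_{V^-}$ is annihilated by $B$ and is an eigenvector of $A_0$ with eigenvalue $-\lambda$. Let $B'$ be $B$ plus the orthogonal projection onto this vector. Then

$$|Q(w^\circ)|=\frac{\lambda}{\sqrt{1+\lambda^2}}\,|\det(A_0+\mathrm iB')|,\qquad\det B'=|V^-|\prod_{f\in F}\kappa_f^{1/16},$$

the latter by the matrix-tree theorem. Incidence matrices are totally unimodular, so Cauchy–Binet gives

$$\det(B+T_1)\le\prod_{f\in F}\big(1+\kappa_f^{1/16}\big)\prod_{u\in U}\big(1+(T_1)_{uu}\big)\le e^{Cn}\det B'.$$

Adding the projection multiplies the left side by at most $1+\|T_1^{-1}\|\le CN$. Now use both inequalities of Lemma 2(d), passing through $B'+T_1$, and then (10):

$$|\det(A_0+\mathrm iB')|\ge\frac{\det B'}{\det(B'+T_1)}\,|\det(A_0+\mathrm iT_1)|\ge e^{-Cn}m(U).$$

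Since $\lambda\ge e^{-n}$, it follows that $|Q(w^\circ)|\ge e^{-Cn}m(U)$.

Integrate over the path weights by (13), at a cost $2^\ell\le e^{Cn}$. Then integrate over $S$ by Lemma 4 with $r_f=3\kappa_f^{1/16}$. The product in that lemma is $\prod_{f\in S}(1+6\kappa_f^{-1/16})\le e^{Cn}$. We conclude that

$$\mathbb E\,\Gamma(\lambda)\le e^{Cn},\qquad\Gamma(\lambda):=\mathbf 1_{\mathcal G'}\Big(\frac{m(U)}{|p(\lambda)|}\Big)^{1/2}. \tag{16}$$

Set $\Gamma=0$ outside $[e^{-n},4N]$.

**Step 4: passing to the eigenvalues.** The function $\Gamma$ does not depend on $w_e$. As $w_e$ increases, $\lambda_j$ moves with velocity $(\mathbf b_e^T\varphi_j)^2$. By interlacing, the eigenvalues sweep intervals with disjoint interiors. This gives the spectral averaging inequality [9]

$$\int_0^2\sum_j(\mathbf b_e^T\varphi_j)^2\,\Gamma(\lambda_j)\,dw_e\le\int\Gamma(\lambda)\,d\lambda.$$

By (16), Markov's inequality and a union bound, with probability at least $1-e^{-n}$ we have

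$$\sum_j(\mathbf b_e^T\varphi_j)^2\,\Gamma(\lambda_j)\le e^{Cn}\qquad\text{for all }v\text{ and }e. \tag{17}$$

Also $\lambda_2\ge N^{-2}\min_fw_f\ge e^{-n}$, except with probability $N^4e^{-n}$. Assume these two events and $\mathcal G$.

Given $j\ge2$, let $u$ maximize $|\varphi_j(u)|$. The eigenvalue equation at $u$ shows that $\lambda_j\le2d_u$, and that some link $e$ at $u$ has $|\mathbf b_e^T\varphi_j|\ge\lambda_j/(2N^{3/2})$. For this link, (14) and (17) give, with $\mu=\lceil\lambda_j\rceil$,

$$|\varphi_j(v)|\prod_{l\ne j}|\lambda_j-\lambda_l|\ge e^{-Cn}\,m(V)/m(P).$$

The node of $P$ in layer $r$ contributes a factor of at most $3\mu\nu_r$ to $m(P)$. Moreover, $\ell\le\operatorname{dist}(v,u)$ and $\mu\le2(1+d_u)$. By Lemma 1(a),

$$m(P)\le e^{Cn}\mu^{\ell}\le e^{D_v+Cn}.$$

Finally, (11) gives

$$\prod_{l\ne j}(\lambda_j+\lambda_l+1)\le e^{Cn}\prod_{u'\in V}(\mu+k_{u'})\le e^{H+Cn}m(V).$$

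The last three displays prove the proposition. ∎

### 5.6 Proof of Proposition 2

We work on $\mathcal G$. Since $\beta\lambda_N\le1.98$, writing $q=q(\lambda_j,\lambda_l)$ gives

$$\frac{|\alpha_j-\alpha_l|}{1-\alpha_j\alpha_l}\le\frac{1-q}{1-0.98q}\le e^{99q}\,\frac{|\lambda_j-\lambda_l|}{\lambda_j+\lambda_l}. \tag{18}$$

By (12), it follows that

$$\gamma_j\le e^{Cn}|\varphi_j(v)|\prod_{l\ne j}\frac{|\lambda_j-\lambda_l|}{\lambda_j+\lambda_l}\qquad\text{if }\lambda_j\ge1/2. \tag{19}$$

For any node $u$, the probability measure with mass $\varphi_l(u)^2$ at $\lambda_l$ has mean $d_u$ and second moment at most $2d_u^2$. The Paley–Zygmund and Markov inequalities give

$$\sum_{d_u/2\le\lambda_l\le6d_u}\varphi_l(u)^2\ge\frac18-\frac1{18}>\frac1{15}. \tag{20}$$

We prove the three bounds separately and then take the best index $j$.

**The bound $cn$.** Take $n$ nodes with degrees in $[r,2r)$. By Hoeffding's inequality, the sum of $d_u/k_u$ over them is at least $3n/4$, except with probability $e^{-cn}$. Each term is at most $2$, so at least $n/8$ of these nodes have $d_u\in[r/2,4r]$.

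By (20), at least $n/120$ eigenvalues lie in $[r/4,24r]$. Let $\lambda_j$ be one of them. Each of the others has $q\ge1/96$, so by (18) it contributes a factor of at most $1-c$ to $\gamma_j$. All remaining factors are at most one. Thus $\gamma_j\le e^{-cn}$.

**The bound $H-Cn$.** Let $\mu$ attain $H$, and let $\lambda_j$ be an eigenvalue nearest to $\mu$. Then $\prod_{l\ne j}|\lambda_l-\mu|=\|\operatorname{adj}(L-\mu)\|$. By (9) and (11),

$$\prod_{l\ne j}\frac{|\mu-\lambda_l|}{\mu+\lambda_l}\le e^{-H+Cn}. \tag{21}$$

With $q_l=q(\lambda_l,\mu)$, the $l$th factor is $(1-q_l)/(1+q_l)$. It is at least $e^{-3q_l}$ when $q_l\le2/3$. If $|\lambda_j-\mu|>\mu/2$, this applies to every $l$. Then (12) gives $H\le Cn$, and there is nothing to prove.

Otherwise $\lambda_j\ge\mu/2$. Replacing $\mu$ by $\lambda_j$ multiplies each factor of (21) by at most $4$ and leaves it at most $1$. Whether or not $q_l\le2/3$, the factor therefore grows by at most $e^{3q_l}$. Now (12) and (19) give $\gamma_j\le e^{-H+Cn}$.

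**The bound $D_v-Cn$.** Let $u$ attain $D_v$, at distance $\ell$ from $v$. If $d_u\le1$, then $D_v\le Cn$ by Lemma 1(a). Otherwise, (20) provides $j$ with $\lambda_j\ge d_u/2\ge(1+d_u)/4$ and $\varphi_j(u)^2\ge1/(15N)$.

By the matrix-forest theorem [13], each entry of $\operatorname{adj}(L+z)$ is a polynomial in $z$ with nonnegative coefficients. Hence $|\operatorname{adj}(L-\lambda_j)_{uv}|\le\operatorname{adj}(L+\lambda_j)_{uv}$, that is,

$$|\varphi_j(u)\varphi_j(v)|\prod_{l\ne j}\frac{|\lambda_j-\lambda_l|}{\lambda_j+\lambda_l}\le2h(u),\qquad h=\lambda_j(L+\lambda_j)^{-1}\delta_v.$$

We have $0<h\le1$. At any $u'\ne v$, the value $h(u')$ is $d_{u'}/(\lambda_j+d_{u'})$ times a weighted average of its neighboring values. So for $r\ge1$, the maximum $h_r$ of $h$ over nodes at distance at least $r$ is attained in $V_r$, and $h_r\le(2\nu_r/\lambda_j)h_{r-1}$. By Lemma 1(a),

$$h(u)\le e^{Cn}\lambda_j^{-\ell}\le e^{-D_v+Cn}.$$

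Together with (19), this gives $\gamma_j\le e^{-D_v+Cn}$. ∎
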